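# Finding the Simplest Classifier Ensemble Without Repetitions is NP^PP-Hard – Matching Bounds for Decision Bireducts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble of decision bireducts is correct if every object of the decision table is covered by more than half of its members. Ślęzak and Stawicki proved that finding the simplest correct ensemble is NP-hard, using ensembles that contain many copies of one bireduct. We determine the complexity of the problem when no bireduct may be used twice. Deciding whether there is such an ensemble with at most $k$ attributes per member is $\mathrm{NP}^{\mathrm{PP}}$-complete. Computing how many members of each cardinality the simplest one has is $\mathrm{FP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete. Both lower bounds hold for binary attributes and two decision classes, where the first question is decidable in polynomial time if repetitions are allowed. The upper bounds follow from a theorem on subset sums. It implies that, although the simplest repetition-free ensembles can be exponentially large, one of them is always described by a trigonometric formula of polynomial length.

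**Keywords:** Decision bireducts · Classifier ensembles · Ensemble diversity · Subset sums · Counting complexity

## 1 Introduction

Classifier ensembles are usually expected to have members that are both simple and diverse. In the theory of rough sets, both expectations can be expressed by means of decision bireducts [11, 13], which pair a subset of attributes with the objects that it classifies validly. Ślęzak and Stawicki [12] used them to state an optimization problem for a whole ensemble. Their Simplest Correct Decision Bireduct Ensemble Problem (SCDBEP) asks for a correct majority vote whose attribute subsets are lexicographically smallest in size. They showed that it is NP-hard. Hardness results for other kinds of voting classifiers can be found in [7, 10].

The weakest form of diversity is that no classifier appears twice. Ensembles are written as sets in the definition of simplicity in [12], but the hardness proof uses many copies of a constant classifier. That proof therefore concerns multisets. It gives no lower bound for ensembles that really are sets, and we know of no earlier result about them.

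In this paper we settle the repetition-free case. NP-hardness can be raised to hardness for $\mathrm{NP}^{\mathrm{PP}}$, a class that contains the whole polynomial hierarchy [14]. This happens already on the graph tables used in [12]. We also prove matching upper bounds for all decision tables.

The upper bounds need the main new idea. With repetitions, the integer Carathéodory theorem of Eisenbrand and Shmonin [1] provides an optimal ensemble with polynomially many different members, which can be listed together with their multiplicities. Without repetitions, every optimal ensemble may have exponentially many different members. Proximity theorems for integer programs [2] leave exponentially many of them undetermined, and the logarithmic-space algorithm for unary subset sum [6] scales up to a polynomial-space algorithm. We show that the lexicographically greatest solution of any subset sum instance is given by the sign of a short sum of cosines, each restricted to an interval of indices. An optimal ensemble can therefore be guessed in compressed form and checked by counting.

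Sections 2–4 fix the notions of bireducts, ensembles and simplicity, and show what repetitions change. Section 5 constructs the short descriptions. Section 6 proves the completeness theorem. Section 7 lists some remaining questions.

## 2 Decision Bireducts

A decision table $\mathbb A=(U,A\cup\{d\})$ consists of $N\ge1$ objects, $n$ conditional attributes and a decision attribute $d$. Attributes are functions on $U$. For $B\subseteq A$ and $X\subseteq U$, we write $B\Rightarrow_X d$ if any two objects of $X$ with different decisions differ on some attribute of $B$. The table is *consistent* if $A\Rightarrow_U d$.

**Definition 1 ([11]).** A pair $(X,B)$ is a *decision bireduct* if $B\Rightarrow_X d$ holds, and fails whenever $B$ is replaced by a proper subset or $X$ by a proper superset. The bireduct *covers* the objects in $X$.

Bireducts can be recognized in polynomial time, since it suffices to try removing one attribute or adding one object.

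Our running example comes from [12]. For a nonempty graph $G=(V,E)$ and $B\subseteq V$, let $\Gamma(B)$ be the set of vertices *dominated* by $B$, that is, belonging to $B$ or adjacent to it. The table $\mathbb A_G$ has objects $V\cup\{u_*\}$ and one binary attribute for each $v\in V$, equal to 1 exactly on $\Gamma(\{v\})$. The decision is 1 on $u_*$ and 0 elsewhere. We identify attributes with vertices. A set $B$ is *irredundant* if removing any of its elements makes $\Gamma(B)$ smaller.

**Lemma 1.** *The bireducts of $\mathbb A_G$ are the pair $(V,\emptyset)$, called the dummy, and the pairs $(\Gamma(B)\cup\{u_*\},B)$ with $B$ irredundant.*

*Proof.* We have $B\Rightarrow_X d$ if and only if $u_*\notin X$ or $X\subseteq\Gamma(B)\cup\{u_*\}$. If $u_*\notin X$, minimality forces $B=\emptyset$, and maximality then means $X=V$. If $u_*\in X$, maximality means $X=\Gamma(B)\cup\{u_*\}$, and minimality then means that $B$ is irredundant. $\square$

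## 3 Bireduct Ensembles

**Definition 2.** An *ensemble* is a finite multiset of bireducts. It is *correct* if every object is covered by more than half of its members [12]. It is *repetition-free* if no bireduct occurs in it twice.

An inconsistent table has no correct ensemble, because two indiscernible objects with different decisions are never covered together. A consistent table has a correct repetition-free ensemble, namely a single bireduct of the form $(U,B)$.

For graph tables, correctness has a convenient form.

**Lemma 2.** *Consider a repetition-free ensemble for $\mathbb A_G$ with $t$ members other than the dummy. Let $c(v)$ be the number of those members whose attribute sets dominate $v$.*

1. *If the dummy is present, the ensemble is correct if and only if $t\ge2$ and $c(v)\ge t/2$ for all $v\in V$.*
2. *If the dummy is absent, the ensemble is correct if and only if $t\ge1$ and $c(v)>t/2$ for all $v\in V$.*

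*Proof.* With the dummy, the conditions are $2t>t+1$ for $u_*$ and $2(c(v)+1)>t+1$ for $v$. Without it, they are $2t>t$ and $2c(v)>t$. $\square$

## 4 Ensemble Simplicity

**Definition 3.** The *profile* of an ensemble is $(m_n,\dots,m_0)$, where $m_j$ counts its members with exactly $j$ attributes. One ensemble is *simpler* than another if its profile is lexicographically smaller. The *width* of an ensemble is the largest $j$ with $m_j>0$.

This is the order of [12, Definition 3], with counts in place of sorted sequences. In particular, a simplest ensemble has the least possible width.

Repetitions can change the width greatly. When they are allowed, every $\mathbb A_G$ has a correct ensemble of width 1, made of all single-attribute bireducts and $|V|-1$ dummies. When they are forbidden and $G$ has no edges, Lemma 2 forces width at least $|V|/2$.

For comparison with our main result, we record a consequence of the standard kernel trick.

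**Proposition 1.** *For tables with two decision classes, and with repetitions allowed, one can decide in polynomial time whether there is a correct ensemble of width at most $k$.*

*Proof.* Assume $k\le n$ and let $d$ take values $\pm1$. Let $Z$ be the matrix whose columns are the indicators of the indiscernibility classes of all $k$-element attribute sets. We claim that the ensemble exists if and only if the column space of $Z$ contains an $f$ with $d(u)f(u)>0$ for all $u$.

Every bireduct $(X,B)$ gives a $\pm1$-valued function that depends only on $B$ and agrees with $d$ on $X$. Summing these functions over a correct ensemble of width at most $k$ gives $f$.

Conversely, we may take $f$ to be an integer combination of columns. Since $2\cdot\mathbf 1_C=(2\cdot\mathbf 1_C-1)+1$, the function $2f$ is a sum of $\pm1$-valued functions, each depending on a set $B$ of at most $k$ attributes. For each of them, let $X$ be the set where it agrees with $d$. Enlarge $X$ and shrink $B$ until a bireduct is reached. These bireducts form a correct ensemble.

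Finally, $Z$ has the same column space as the $N\times N$ matrix $ZZ^{\mathsf T}$. Its $(u,u')$ entry is $\binom ek$, where $e$ is the number of attributes on which $u$ and $u'$ agree. So the question is a linear program of polynomial size. $\square$

## 5 Ensemble Descriptions

Choosing a repetition-free ensemble with a prescribed profile and prescribed numbers of votes is a subset sum problem. Its numbers have polynomially many bits, but there may be exponentially many of them. We first treat this situation in general.

Fix $q\ge2$ and a sequence $g_1,\dots,g_M\in\mathbb Z_q$. Call $x\in\{0,1\}^M$ *leading* if it is lexicographically greatest among the 0/1 vectors with the same value of $\sum_i x_ig_i$. Every subset sum is attained by a leading vector.

**Definition 4.** A *wave* is a function on $\{1,\dots,M\}$ of the form
$$h(i)=\mathbf 1[i\in J]\cdot\cos\Big(\frac{2\pi\theta g_i}{q}+\frac{\kappa\pi}{2}\Big),$$
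where $J$ is an interval of indices, $\theta\in\mathbb Z_q$ and $\kappa\in\{0,1,2,3\}$.

**Theorem 1.** *For every leading vector $x$ there are waves $h_1,\dots,h_T$, with $T=O(\log^4q\cdot\log 2M)$, such that*
$$\sum_{j=1}^T h_j(i)\ge1\ \text{ if }x_i=1,\qquad \sum_{j=1}^T h_j(i)\le-1\ \text{ if }x_i=0 .$$

The idea is to flip a few random bits of $x$ and follow the resulting random walk of the sum. If no wave correlates with $x$, the walk is nearly symmetric, so it returns to zero with noticeable probability. Moreover, the first flipped bit in such a return is sometimes a 0. That would produce a greater vector with the same sum.

Put
$$s_i=1-2x_i,\qquad r=\lceil6\ln q\rceil,\qquad \gamma=\frac1{10r^2}.$$

**Lemma 3.** *If $x$ is leading, then for every probability distribution $\mu$ on $\{1,\dots,M\}$ there is a wave $h$ with $\sum_i\mu_is_ih(i)\ge\gamma$.*

*Proof.* Let $z_i=s_ig_i$. Flipping the bits of $x$ in a set $I$ changes the sum by $\sum_{i\in I}z_i$. Since $x$ is leading,
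$$\text{no nonempty }I\text{ satisfies both }\sum_{i\in I}z_i=0\text{ and }s_{\min I}=1.\tag{1}$$

Suppose that the required wave does not exist. Taking $J=\{i\}$ and $\theta=0$ shows that $\mu_i<\gamma<1/(2r)$ for every $i$. Proceeding from left to right, we can therefore choose disjoint intervals $J_1<\dots<J_r$, each of measure between $1/(2r)$ and $1/r$. Let $i_1,\dots,i_r$ be independent, with $i_j$ distributed as $\mu$ conditioned on $J_j$.

Write $\chi_\theta(z)=\exp(2\pi\sqrt{-1}\,\theta z/q)$ and $\delta=2r\gamma=1/(5r)$. Sine is odd and cosine is even, so
$$\operatorname{Im}\chi_\theta(z_i)=s_i\sin\frac{2\pi\theta g_i}{q},\qquad s_i\operatorname{Re}\chi_\theta(z_i)=s_i\cos\frac{2\pi\theta g_i}{q}.$$
Our assumption, applied to the four waves with interval $J_j$ and frequency $\theta$, gives
$$\big|\mathbb E\operatorname{Im}\chi_\theta(z_{i_j})\big|\le\delta,\qquad \big|\mathbb E\,s_{i_j}\operatorname{Re}\chi_\theta(z_{i_j})\big|\le\delta.\tag{2}$$

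Let $\xi_1,\dots,\xi_r$ be further independent bits, each equal to 1 with probability $1/3$. Put $S_j=\sum_{l\ge j}\xi_lz_{i_l}$, so that $S_{r+1}=0$. Then
$$F_j(\theta):=\mathbb E\chi_\theta(S_j)=\prod_{l\ge j}\Big(\frac23+\frac13\,\mathbb E\chi_\theta(z_{i_l})\Big).$$
Each factor has real part at least $1/3$ and, by (2), imaginary part at most $\delta/3$ in absolute value. Its argument thus lies in $[-\delta,\delta]$. As $r\delta=1/5$ and $\tan(1/5)<1/4$, we obtain
$$\operatorname{Re}F_j(\theta)>0,\qquad|\operatorname{Im}F_j(\theta)|\le\tfrac14\operatorname{Re}F_j(\theta).\tag{3}$$

By Fourier inversion, (3) and $F_j(0)=1$,
$$\rho_j:=\Pr[S_j=0]=\frac1q\sum_\theta\operatorname{Re}F_j(\theta)\ge\frac1q.$$
We also have $\rho_{r+1}=1$ and $(5/6)^r<1/q$. Hence some $j\le r$ satisfies $\rho_j\ge\frac56\rho_{j+1}$. Fix this $j$, and let $W$ be the event $z_{i_j}+S_{j+1}=0$. The identity $\rho_j=\frac23\rho_{j+1}+\frac13\Pr[W]$ yields
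$$\Pr[W]\ge\tfrac12\rho_{j+1}.\tag{4}$$

The variables $i_j$ and $S_{j+1}$ are independent. Fourier inversion, together with (2) and (3), therefore gives
$$\mathbb E[s_{i_j}\mathbf 1_W]=\frac1q\sum_\theta\operatorname{Re}\Big(\mathbb E[s_{i_j}\chi_\theta(z_{i_j})]\cdot F_{j+1}(\theta)\Big)\ge-\Big(\delta+\frac14\Big)\rho_{j+1}.\tag{5}$$
Here the product of real parts is bounded using (2), and the product of imaginary parts using (3).

Since $\delta+1/4<1/2$, adding (4) and (5) shows that $\mathbb E[(1+s_{i_j})\mathbf 1_W]>0$. So there is an outcome in which $W$ holds and $s_{i_j}=1$. For this outcome, take
$$I=\{i_j\}\cup\{i_l:l>j,\ \xi_l=1\}.$$
These indices lie in different intervals, the smallest is $i_j$, and $\sum_{i\in I}z_i=0$. This contradicts (1). $\square$

The remaining step is the usual passage from weak correlation to a majority representation [4, 5].

*Proof of Theorem 1.* There are finitely many waves. By Lemma 3 and the minimax theorem, some distribution on waves satisfies $\mathbb E\,s_ih(i)\ge\gamma$ for all $i$. Draw $T=\lceil8\gamma^{-2}\ln2M\rceil$ waves from it independently. By Hoeffding's inequality, for each $i$,
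$$\Pr\Big[s_i\sum_jh_j(i)<\gamma T/2\Big]\le e^{-T\gamma^2/8}\le\frac1{2M}.$$
Thus some choice has $s_i\sum_jh_j(i)\ge\gamma T/2\ge1$ for all $i$. The negatives of these waves are waves, and they are as required. $\square$

We now return to ensembles. Encode a pair $(X,B)$ by $N+n$ bits. A Boolean circuit on these bits *describes* the repetition-free ensemble of all bireducts that it accepts.

**Corollary 1.** *For every repetition-free ensemble there is a circuit of size polynomial in $N+n$ which describes an ensemble with the same profile, covering each object the same number of times.*

*Proof.* List all $M\le2^{N+n}$ bireducts in increasing order of their codes. Let $U=\{u_0,\dots,u_{N-1}\}$, $D=2^{N+n+1}$ and $q=D^{N+n+1}$. Assign to $(X,B)$ the number
$$g(X,B)=\sum_{u_j\in X}D^j+D^{N+|B|}.$$
Adding these numbers over a repetition-free ensemble produces no carries in base $D$. The sum is less than $q$, and its digits are the covering numbers and the profile. Replace the ensemble by the leading one with the same sum, and apply Theorem 1.

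The number $T$ of waves is polynomial in $N+n$. Each wave is specified by $\theta$, $\kappa$ and the codes of the endpoints of $J$. Given the code of a bireduct, we can evaluate each wave to within $1/(2T)$ in polynomial time. This determines the sign of their sum, and hence membership. $\square$

## 6 Main Result

The class $\mathrm{NP}^{\mathrm{PP}}$ consists of the problems solvable in nondeterministic polynomial time with a PP oracle or, equivalently, a #P oracle. The class $\mathrm{FP}^{\mathrm{NP}^{\mathrm{PP}}}$ consists of the functions computable in polynomial time with an $\mathrm{NP}^{\mathrm{PP}}$ oracle. Completeness for functions refers to metric reductions [8], which make one query and may process its answer.

**Theorem 2.** *Consider correct repetition-free ensembles of decision bireducts for a consistent input table with $N$ objects.*

1. *Deciding whether there is one of width at most $k$, with $k$ part of the input, is $\mathrm{NP}^{\mathrm{PP}}$-complete.*
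2. *Computing the profile of a simplest one is $\mathrm{FP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete. A circuit describing a simplest one can be found within the same class.*
3. *For some constant $\varepsilon>0$, approximating the number of members of a simplest one within a factor $2^{N^\varepsilon}$ is $\mathrm{NP}^{\mathrm{PP}}$-hard.*

*The hardness statements hold for tables of the form $\mathbb A_G$, which have binary attributes and two decision classes.*

The reduction starts from a circuit $\psi(x,y)$, where $x\in\{0,1\}^p$, $y\in\{0,1\}^\ell$ and $p,\ell\ge1$. Call $x$ *good* if $\psi(x,y)=1$ for at least $2^{\ell-1}$ strings $y$. Deciding whether a good string exists is the $\mathrm{NP}^{\mathrm{PP}}$-complete problem E-MAJSAT [9, 15]. We will force an ensemble to select one $x$ and to contain $2^{\ell-1}$ members that encode accepted pairs $(x,y)$. The ban on repetitions makes these pairs different. We pass through an intermediate problem.

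**Definition 5.** A *comparison system* consists of a CNF formula $\varphi(w_1,\dots,w_k)$ and a set $R$ of ordered pairs of indices. For a set $\Omega$ of assignments, let $\Omega[i]$ count those with $w_i=1$. A *solution* is a nonempty set $\Omega$ of satisfying assignments with $\Omega[i]\ge\Omega[j]$ for all $(i,j)\in R$.

**Lemma 4.** *Given $\psi$ and an integer $\lambda\ge1$ in unary, one can construct in polynomial time a comparison system whose solutions have exactly the following cardinalities:*
$$\sigma(x)=1+2^{\ell-1}+\sum_{i=1}^p2^{\ell+\lambda(p+1-i)x_i},\qquad x\text{ good}.$$
*The function $\sigma$ is strictly increasing in the lexicographic order on $\{0,1\}^p$.*

*Proof.* Put $L(i,v)=\ell+\lambda(p+1-i)v$. We use three kinds of *tokens*:

- a single start token;
- counter tokens $(i,v,h,c)$, where $1\le i\le p$, $v\in\{0,1\}$, $0\le h\le L(i,v)$ and $1\le c\le2^{\ell+\lambda p}$;
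- witness tokens $(x,y)$ with $\psi(x,y)=1$.

For a set of tokens, let $e\in\{0,1\}$ count the start token. Let $n_{i,v,h}$ count the tokens $(i,v,h,\cdot)$, and let $n'_{i,v}$ count the witness tokens with $x_i=v$. Impose the equations
$$n_{i,0,0}+n_{i,1,0}=e,\qquad n_{i,v,h}=\sum_{h'<h}n_{i,v,h'}\quad(1\le h\le L(i,v)),\qquad n'_{i,v}=n_{i,v,\ell}.$$
They imply $n_{i,v,h}=2^{h-1}n_{i,v,0}$ for $h\ge1$. The total number of tokens $(i,v,\cdot,\cdot)$ is then $2^{L(i,v)}n_{i,v,0}$.

If $e=0$, all counts vanish and the set is empty. If $e=1$, there is a unique $x$ with $n_{i,x_i,0}=1$ for all $i$. Every witness token in the set has first component $x$, and there are exactly $2^{\ell-1}$ of them. So $x$ is good and the set has $\sigma(x)$ elements. Conversely, for every good $x$ there are enough tokens to realize these counts.

Give the tokens unique binary codes of a common polynomial length. Each side of each equation counts the tokens having some polynomial-time property. Build a circuit with one gate recognizing valid codes and one gate for each of these properties. Let $\varphi$ have a variable for every input and gate, with clauses stating that all gates are evaluated properly and that the code is valid. Its satisfying assignments are in bijection with the tokens, and each equation becomes two pairs in $R$.

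Finally, changing $x_{p+1-j}$ from 0 to 1 increases $\sigma$ by $2^\ell(2^{\lambda j}-1)$. This exceeds the sum of the corresponding increases for all smaller $j$, so $\sigma$ is strictly increasing. $\square$

**Lemma 5.** *Given a comparison system with $k\ge1$ variables, one can construct in polynomial time a graph $G$ with the following properties.*

1. *Every correct repetition-free ensemble for $\mathbb A_G$ of width at most $k$ consists of the dummy and $4|\Omega|$ members with exactly $k$ attributes, for some solution $\Omega$.*
2. *For every solution $\Omega$ there is such an ensemble.*

*Proof.* The graph has a clique of *literal vertices* $(i,\alpha,v)$, where $1\le i\le k$, $\alpha\in\{1,2,3,4\}$ and $v\in\{0,1\}$. We call $\alpha$ the *color*. The other vertices form an independent set and are of three kinds.

- There is a *frame vertex* for every unordered pair $\{(i,\alpha),(j,\beta)\}$ with $\alpha\ne\beta$, where $i=j$ is allowed. It is adjacent to the four vertices $(i,\alpha,\cdot)$ and $(j,\beta,\cdot)$.
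- There is a *clause vertex* for every clause of $\varphi$. It is adjacent to each $(i,1,v)$ such that $w_i=v$ satisfies the clause, and to all literal vertices of color 2.
- There are two *comparison vertices* for every $(i,j)\in R$. The first is adjacent to $(i,1,1)$ and $(i,2,0)$, and the second to $(i,2,1)$ and $(j,1,0)$. Both are also adjacent to all literal vertices of color 3.

For a color $\alpha$ and an assignment $\omega\in\{0,1\}^k$, put
$$B(\alpha,\omega)=\{(i,\alpha,\omega_i):1\le i\le k\}.$$

To prove the first property, take a correct repetition-free ensemble of width at most $k$, with $t\ge1$ members other than the dummy. There are $6k^2$ frame vertices. A literal vertex dominates $3k$ of them, and any other vertex dominates at most one. Each of the $t$ members therefore dominates at most $3k^2$ frame vertices, which is half of them.

On the other hand, Lemma 2 requires $c(v)\ge t/2$ for every frame vertex $v$, with strict inequality if the dummy is absent. Double counting now shows that the dummy is present, that $c(v)=t/2$ for all frame vertices, and that each of the $t$ members dominates exactly $3k^2$ of them.

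Each of these members thus consists of $k$ literal vertices, no two of which have a common frame neighbor. Two literal vertices have such a neighbor if their colors differ, and also if they share both $i$ and $\alpha$. So the attribute set of each member has the form $B(\alpha,\omega)$.

Let $\Omega_\alpha$ be the set of assignments used with color $\alpha$. By Lemma 1 and the absence of repetitions, there are exactly $|\Omega_\alpha|$ members of that color. The frame vertices give $|\Omega_\alpha|+|\Omega_\beta|=t/2$ for all $\alpha\ne\beta$. Hence every $\Omega_\alpha$ has $t/4$ elements.

A clause vertex is dominated by the $t/4$ members of color 2 and by those members of color 1 that satisfy the clause. Therefore all assignments in $\Omega_1$ satisfy $\varphi$. For $(i,j)\in R$, the two comparison vertices are dominated by
$$\frac t2+\Omega_1[i]-\Omega_2[i]\qquad\text{and}\qquad\frac t2+\Omega_2[i]-\Omega_1[j]\tag{6}$$
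members, respectively. It follows that $\Omega_1[i]\ge\Omega_2[i]\ge\Omega_1[j]$. So $\Omega_1$ is a solution and $t=4|\Omega_1|$.

For the second property, take the dummy and the sets $B(\alpha,\omega)$ for all four colors and all $\omega\in\Omega$. Each set is irredundant, because its elements have disjoint nonempty sets of frame neighbors. By Lemma 1 we obtain $t=4|\Omega|\ge4$ different bireducts besides the dummy. All of them dominate every literal vertex. Exactly half of them dominate any given frame or clause vertex. By (6), at least half dominate any given comparison vertex. The ensemble is correct by Lemma 2. $\square$

*Proof of Theorem 2.* We begin with the upper bounds. The profile and the covering numbers determine whether an ensemble is correct. By Corollary 1, it suffices to consider ensembles described by circuits of a fixed polynomial size. Given such a circuit, its $N$ covering numbers and the $n+1$ entries of its profile are values of #P functions.

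We can thus decide in $\mathrm{NP}^{\mathrm{PP}}$ whether some circuit describes a correct ensemble whose width or profile is at most a given one. We may also prescribe a prefix of the circuit's encoding. Profiles have polynomially many bits, so binary search finds the least profile. Prefix search then finds a circuit attaining it.

Hardness in part 1 follows from Lemmas 4 and 5 with $\lambda=1$, since an ensemble of width at most $k$ exists if and only if $\psi$ has a good string. For any $\lambda$, the same lemmas show that if $x^*$ is the lexicographically first good string, then a simplest ensemble has exactly
$$4\sigma(x^*)+1\tag{7}$$
members. As $\sigma$ is strictly increasing, $x^*$ can be recovered from this number by binary search.

For part 2, it remains to show that computing $x^*$, when good strings exist, is $\mathrm{FP}^{\mathrm{NP}^{\mathrm{PP}}}$-hard. We follow Krentel's argument [8]. Consider a polynomially clocked machine making exactly $m$ queries to a language $K\in\mathrm{NP}^{\mathrm{PP}}$. Torán [15] proved that for such a language there is $Q\in\mathrm{PP}$ such that $z\in K$ if and only if $(z,w)\in Q$ for some $w$ of polynomial length.

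Fix the input of the machine. For a string $(b_1,\dots,b_m,w_1,\dots,w_m)$, with the $w_i$ padded to a common length, run the machine and answer its $i$-th query $z_i$ positively exactly when $b_i=0$. Call the string *valid* if $(z_i,w_i)\in Q$ whenever $b_i=0$. The class PP is closed under polynomial-time truth-table reductions [3], so validity is in PP. We can therefore construct $\psi$ whose good strings are exactly the valid ones.

The true answers, together with suitable witnesses, form a valid string. At the first answer where another valid string departs from them, it must have 1 in place of 0. Hence $x^*$ begins with the true answers, and these determine the output of the machine.

For part 3, take an instance $\psi_0$ of E-MAJSAT. Add a new first variable $x_1$ and put $\psi=x_1\vee\psi_0$. Good strings now exist, and $x_1^*=0$ if and only if $\psi_0$ is a positive instance. In that case $\sigma(x^*)\le(p+1)2^{\ell+\lambda(p-1)}$. Otherwise $\sigma(x^*)\ge2^{\ell+\lambda p}$. The resulting bounds on (7) differ by a factor of at least $2^\lambda/(2p+2)$. Let $\lambda$ be the size of $\psi$, counting its inputs. Then $p\le\lambda$ and $N\le\lambda^C$ for an absolute constant $C$ and all large $\lambda$. The claim follows for any $\varepsilon<1/C$. $\square$

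Taking $\psi\equiv1$ in (7) gives tables of size polynomial in $\ell$ whose simplest repetition-free ensembles have more than $2^\ell$ members. Compressed descriptions are therefore necessary in part 2.

The lower bounds also hold under stricter notions of diversity. The members constructed in Lemma 5 already have pairwise different attribute sets. To make their covered sets different too, add for each $(i,\alpha)$ a vertex adjacent to $(i,\alpha,1)$ and to all literal vertices of the other colors. Every new vertex is dominated by at least $3t/4$ members, so the proof is unaffected. The covered set of a member now determines both its color and its assignment.

## 7 Conclusions

We determined the complexity of finding the simplest correct ensemble of pairwise different decision bireducts. For two decision classes, forbidding repetitions moves the question of the least width from P to $\mathrm{NP}^{\mathrm{PP}}$-completeness. The matching upper bound comes from short descriptions of subset sums. It uses no special property of bireducts, and applies to any classifiers whose codes have polynomial length and can be recognized and evaluated in polynomial time.

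Our lower bound for the width concerns its exact value, and we do not know how well it can be approximated without repetitions. We also leave open whether $\mathrm{NP}^{\mathrm{PP}}$-hardness persists when each bireduct may be used twice, since the double counting in Lemma 5 relies on having only one dummy.

## References

1. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. *Oper. Res. Lett.* **34**(5), 564–568 (2006)
2. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* **16**(1), Article 5 (2020)
3. Fortnow, L., Reingold, N.: PP is closed under truth-table reductions. *Inf. Comput.* **124**(1), 1–6 (1996)
4. Freund, Y.: Boosting a weak learning algorithm by majority. *Inf. Comput.* **121**(2), 256–285 (1995)
5. Goldmann, M., Håstad, J., Razborov, A.: Majority gates vs. general weighted threshold gates. *Comput. Complex.* **2**, 277–300 (1992)
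6. Kane, D.M.: Unary subset-sum is in logspace. arXiv:1012.1336 (2010)
7. Komusiewicz, C., Kunz, P., Sommer, F., Sorge, M.: On computing optimal tree ensembles. In: *ICML 2023*. PMLR, vol. 202 (2023)
8. Krentel, M.W.: The complexity of optimization problems. *J. Comput. Syst. Sci.* **36**(3), 490–509 (1988)
9. Littman, M.L., Goldsmith, J., Mundhenk, M.: The computational complexity of probabilistic planning. *J. Artif. Intell. Res.* **9**, 1–36 (1998)
10. Nock, R.: Inducing interpretable voting classifiers without trading accuracy for simplicity: theoretical results, approximation algorithms, and experiments. *J. Artif. Intell. Res.* **17**, 137–170 (2002)
11. Ślęzak, D., Janusz, A.: Ensembles of bireducts: towards robust classification and simple representation. In: *FGIT 2011*. LNCS, vol. 7105, pp. 64–77. Springer (2011)
12. Ślęzak, D., Stawicki, S.: The problem of finding the simplest classifier ensemble is NP-hard – a rough-set-inspired formulation based on decision bireducts. In: *IJCRS 2020*. LNCS, vol. 12179. Springer (2020)
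13. Stawicki, S., Ślęzak, D., Janusz, A., Widz, S.: Decision bireducts and decision reducts – a comparison. *Int. J. Approximate Reasoning* **84**, 75–109 (2017)
14. Toda, S.: PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* **20**(5), 865–877 (1991)
15. Torán, J.: Complexity classes defined by counting quantifiers. *J. ACM* **38**(3), 753–774 (1991)
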